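# A Multilevel Modified Barrier-Augmented Lagrangian Method for Global Minimization of Nonconvex Variational Problems with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the modified barrier-augmented Lagrangian (MBAL) method requires the global minimum of a nonconvex function. We address this step for finite element discretizations of vector-valued variational problems on a cube. The mesh is uniform with $N$ cells, and the data have Lipschitz gradients but need not be convex in any sense. We construct a multilevel search that attains the global minimum value over any $H^1$-ball of radius $\varepsilon$, up to an arbitrarily small fixed multiple of $\varepsilon^2$, in $N(\log N)^{O(1)}$ operations. With this search, a safeguarded MBAL method with a fixed, mesh-independent parameter converges linearly to the global solution from any starting point. The convergence theorem assumes Lipschitz constraints, an inf-sup condition, global quadratic growth of an exact penalty function in $H^1$ and, if barrier terms are used, strict complementarity, all with mesh-independent constants. The power of $\log N$ depends on these constants. We also obtain quasi-optimal approximations of continuous unconstrained minimizers with quadratic growth, and computable dual bounds.

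## 1. Introduction

In this paper we show that a multiplier method can solve a broad class of discretized nonconvex variational problems to global optimality, with work nearly proportional to the number of unknowns. The model objective is

$$\int_\Omega W(\omega,x(\omega),\nabla x(\omega))\,d\omega,\qquad x:\Omega=[0,1]^D\to\mathbf R^m,$$

where $W$ may be nonconvex in both $x$ and $\nabla x$, and may vary with $\omega$ on every scale.

Goldfarb, Polyak, Scheinberg and Yuzefovich [13] formed the MBAL method by joining Polyak's modified barrier [19] to the augmented Lagrangian. They proved linear convergence to a nondegenerate global solution with a fixed barrier-penalty parameter $k$. They also identified its weak point: it needs global minimizers of nonconvex subproblems. We show that keeping $k$ fixed makes these subproblems tractable for variational problems.

Two features of such problems obstruct the usual approaches. The mesh has treewidth of order $N^{1-1/D}$, so global methods based on tree decompositions, such as that of Bienstock and Muñoz [6], have superpolynomial bounds when $D\ge2$. Global minimization over small patches is not enough either, because vector-valued problems can have nonglobal minimizers that resist all perturbations that are small in $L^1$ (Ball and James [4]).

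Our main contribution is a search that treats all scales at once (Theorem 5.1). It needs only Lipschitz gradients. We expand the step in a multilevel basis and delete a small fraction of the coefficients on every level. The remaining coefficients interact along a tree and can be optimized by dynamic programming. The loss is a small multiple of the *squared radius* of the search, so repeating the search with shrinking radii gives linear convergence under quadratic growth.

Our second contribution is a mesh-independent global theory for a safeguarded MBAL function under assumptions A1–A3 below (Theorem 3.1). Together, the two results locate the global solution to accuracy $\varepsilon$ in $N(\log N)^{O(1)}\log(1/\varepsilon)$ operations when the constants in the assumptions and the initial error bound are fixed (Theorem 5.2). We know of no earlier bound polynomial in $N$ for this class, even without constraints. The power of $\log N$ is large, so this is a complexity result, and we make no claim of practical efficiency.

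Multilevel optimization methods reach the global minimum of convex problems [22], and stationary points of nonconvex ones [14]. Convex lifting gives global solutions of scalar problems that are convex in the gradient [18]. The moment relaxations of Fantuzzi and Fuentes [11] converge for a class of nonconvex integrals, without a polynomial work bound. Houska and Chachuat [15] obtain dimension-independent bounds under a regularity assumption that makes high modes negligible. We make no such assumption. The Hilbert space multiplier theory of [16] and the sensitivity theory for sparse programs of [21] are local.

Our proof borrows several ideas. Deleting a shifted separator is due to Baker [3], and dynamic programming on a shifted recursive dissection is due to Arora [2]. The multilevel norm equivalence comes from the theory of preconditioning [8, 9, 17]. Approximation schemes have been turned into exact algorithms for stable combinatorial problems in [1, 12].

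Section 2 states the problem and the assumptions. Sections 3 and 4 define the function and the method. The convergence results are stated and discussed in Section 5 and proved in Section 6. Section 7 treats duality, and the Appendix proves two auxiliary lemmas.

## 2. Problem statement and basic assumptions

Fix positive integers $D,m,\kappa$. Let $\Gamma$ be a possibly empty union of $(D-1)$-dimensional faces of $\Omega$. A *cell of level $j$* is a dyadic subcube of $\Omega$ of side $2^{-j}$. Let $\mathcal P$ be the space of $\mathbf R^m$-valued polynomials of degree at most $\kappa$ in each variable. Let $V_j$ consist of the continuous functions that vanish on $\Gamma$ and belong to $\mathcal P$ on every cell of level $j$.

We work in $X=V_\ell$, whose mesh has $N=2^{D\ell}$ cells. Write $\|\cdot\|$ for the $H^1$-norm and $\|\cdot\|_0$ for the $L^2$-norm. For any cell $a$ put

$$|z|_a^2=\frac1{\operatorname{vol}a}\int_a(|z|^2+|\nabla z|^2).$$

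Sums over $a$ always run over the cells of level $\ell$, so that $\|x\|^2=N^{-1}\sum_a|x|_a^2$.

A *cell sum with constant $\Lambda$* is a function

$$\Phi(x)=N^{-1}\sum_a\Phi_a(x|_a),$$

where each $\Phi_a:\mathcal P\to\mathbf R$ has a $\Lambda$-Lipschitz gradient in the Euclidean norm $|\cdot|_a$. The model integral is a cell sum with constant $\Lambda$ if the gradient of $W(\omega,\cdot,\cdot)$ is $\Lambda$-Lipschitz. We count arithmetic operations, square roots, comparisons, and evaluations of a cell function or its gradient at unit cost.

We consider the problem

$$\begin{array}{rll}\text{minimize}&f_0(x),&x\in X,\\ \text{s.t.}&f_i(x)\ge0,&i=1,\dots,p,\\ &g_i(x)=0,&i=p+1,\dots,p+q.\end{array}\tag{1}$$

Here $f_0$ is a cell sum with constant $L\ge1$. Each constraint depends on $x|_a$ for a single cell $a$ of level $\ell$, and both it and its gradient are $L$-Lipschitz in $|\cdot|_a$. There are at most $L$ constraints per cell.

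Write $c=(f,g)$ for the constraints and $w=(u,v)$ for the multipliers. For such vectors set

$$\langle w,c\rangle=N^{-1}\sum_iw_ic_i,\qquad\|w\|^2=\langle w,w\rangle,\qquad\|c\|_1=N^{-1}\sum_i|c_i|.$$

The Lagrangian is $\mathcal L(x,w)=f_0(x)-\langle w,c(x)\rangle$. The violation $\nu_i(t)$ is $\max\{-t,0\}$ for an inequality and $|t|$ for an equality.

Let $x^*$ be feasible and $f^*=f_0(x^*)$. Fix $\alpha,\sigma,\mu\in(0,1]$ and $\rho\ge1$. Let $I$ index the equalities and the inequalities with $f_i(x^*)<\alpha$, and let $J=c_I'(x^*)$. We use the following assumptions.

- A1. **Inf-sup condition.** For every $r\in\mathbf R^I$ there is a $d\in X$ with $Jd=r$ and $\|d\|\le\|r\|/\sigma$. Equivalently, $\|J^*r\|\ge\sigma\|r\|$ for all $r$.
- A2. **Global quadratic growth.** For all $x\in X$,
$$f_0(x)+\rho\|\nu(c(x))\|_1\ge f^*+\mu\|x-x^*\|^2.$$

By A2, $x^*$ is the unique solution of (1) and minimizes the penalty function on the left. Hence it has a Karush–Kuhn–Tucker multiplier $w^*$ with $|w_i^*|\le\rho$. By A1 this multiplier is unique. The last assumption is needed only for barrier terms.

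- A3. **Strict complementarity.** $u_i^*\ge\alpha$ for every inequality in $I$.

These assumptions are quantitative forms of the conditions in [13]. Suppose those conditions hold at a unique global solution and $f_0$ grows at least quadratically at infinity. Then A1 and A3 hold for some constants. For $\rho>\max_i|w_i^*|$ and any $K$, the penalty function dominates $\mathcal L(x,w^*)+K\|c_I(x)\|^2$ near $x^*$, and for large $K$ this gives local quadratic growth. Increasing $\rho$ and using compactness then gives A2.

What matters below is that the constants do not deteriorate as the mesh is refined. Mesh-independent A1 is the stability condition of mixed finite elements [7]. It suits constraints on $\nabla x$, such as incompressibility, and generally fails for active pointwise constraints on $x$ alone. Growth is measured in $H^1$, so the Hessian in nodal coordinates may have condition number of order $4^\ell$.

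The letter $C$ denotes positive constants that may change from line to line. In Theorem 5.1, Corollary 5.3, Lemma A.1 and their proofs they depend only on $D,m,\kappa$. Elsewhere they may also depend on $L,\rho,\alpha,\sigma$. They never depend on $N$, $\mu$ or $k$.

## 3. The safeguarded modified barrier-augmented Lagrangian function

Let $M=\rho+1$ and $\mathcal W=[0,M]^p\times[-M,M]^q$. For an equality define

$$\pi_i(\tau,v)=\operatorname{proj}_{[-M,M]}(v-\tau).\tag{2}$$

For the inequalities use either the *barrier* rule

$$\pi_i(\tau,u)=\begin{cases}\min\{M,\;u/(1+\tau)\},&\tau\ge-1/2,\\ \min\{M,\;2u-\tau-1/2\},&\tau\le-1/2,\end{cases}\tag{3}$$

or the *quadratic* rule, a bounded version of Rockafellar's [20],

$$\pi_i(\tau,u)=\operatorname{proj}_{[0,M]}(u-\tau).\tag{4}$$

For $w\in\mathcal W$ and $k\ge1$ put

$$P_i(t,w_i)=-\int_0^t\pi_i(ks,w_i)\,ds,\qquad F(x,w,k)=f_0(x)+N^{-1}\sum_iP_i(c_i(x),w_i).$$

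Where the bound $M$ is inactive, (2) gives the term $-vt+kt^2/2$. If also $kt\ge-1/2$, then (3) gives $-k^{-1}u\ln(1+kt)$. In this region $F$ is the MBAL function of [13], with the constraint terms weighted by the cell volume. The safeguards bound its curvature everywhere. Extrapolating the logarithm is a standard device [5].

Let $\hat w_i=\pi_i(kc_i(x),w_i)$, so that $\hat w\in\mathcal W$. Each $\pi_i$ is nonincreasing and $4M$-Lipschitz in $\tau$, and is bounded by $M$. The following properties are immediate.

(P1) $F(x,w,k)\le f_0(x)$ for feasible $x$, and $F(x^*,w^*,k)=f^*$.

(P2) $\nabla_xF(x,w,k)=\nabla_x\mathcal L(x,\hat w)$.

(P3) $F(\cdot,w,k)$ is a cell sum with constant $\Lambda_k=6ML^3k$.

The next result is proved in Section 6.

**Theorem 3.1.** *Assume* A1 *and* A2, *and also* A3 *if rule* (3) *is used. There are constants $C,C_1\ge1$ such that, for all $k\ge C\mu^{-2}$, $x\in X$ and $w\in\mathcal W$,*

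$$F(x,w,k)-F(x^*,w,k)\ge\frac\mu4\|x-x^*\|^2-\frac{C_1}{\mu k}\|w-w^*\|^2,\tag{5}$$

$$\|\hat w-w^*\|\le C_1\left(\|\nabla_xF(x,w,k)\|+\|x-x^*\|+k^{-1}\|w-w^*\|\right).\tag{6}$$

## 4. The multilevel modified barrier-augmented Lagrangian method

We first define the search. Its data are a cell sum $\Phi$ with constant $\Lambda$, a point $x\in X$, a radius $\varepsilon>0$ and an odd integer $R\ge2D$.

**Multilevel coordinates.** The Lagrange basis of $V_j$ has one function for each component and each node in $(\kappa2^j)^{-1}\mathbf Z^D\cap(\Omega\setminus\Gamma)$. Multiply these functions by $2^{-j}$, and list those of all levels $0,\dots,\ell$ as $\psi_b$. Let $j(b)$ be the level of the index $b$. For a coefficient vector $\beta$ put

$$y_j=\sum_{j(b)=j}\beta_b\psi_b,\qquad d(\beta)=\sum_{j=0}^\ell y_j,\qquad\|\beta\|_*^2=\sum_b2^{-Dj(b)}\beta_b^2.$$

**Walls and boxes.** Choose a *shift* $\zeta\in\{0,\dots,R-1\}^D$. The *walls of level $j$* are the hyperplanes

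$$\omega_\iota=\zeta_\iota+nR2^{-j},\qquad n\in\mathbf Z,\quad\iota=1,\dots,D.$$

They divide $\Omega$ into *boxes of level $j$*, each a union of at most $R^D$ cells of level $j$. Every wall of level $j$ is a wall of level $j+1$, so the boxes form a tree with root $\Omega$.

An index $b$ is *free* if its node lies on no wall of level $j(b)$. In that case $\psi_b$ is supported in a single box of level $j(b)$.

**Rounding.** Let $\theta=R^{-2}(\ell+1)^{-2}$ and

$$\mathcal G=\{\pm\varepsilon((1+\theta)^n-1):n=0,1,\dots\}.$$

Every real $t$ lies between two consecutive points of $\mathcal G$ that are at most $\theta(\varepsilon+|t|)$ apart. Call $\beta$ *admissible* for the shift if

$$\beta_b\in\mathcal G,\qquad|\beta_b|\le R\sqrt N\,\varepsilon,\qquad\beta_b=0\ \text{ unless $b$ is free}.$$

For each cell $a$ of each level fix a basis of $\mathcal P$ that is orthonormal for $|\cdot|_a$. Let $\operatorname{rnd}_a$ round every coordinate in this basis toward zero to a point of $\mathcal G$. For a cell $a$ of level $j$ with parent cell $a'$, define

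$$z_a=\operatorname{rnd}_a(z_{a'}+y_j|_a)\in\mathcal P,\tag{7}$$

where $z_{a'}=0$ if $j=0$. Thus $z_a$ is a low-precision record of $y_0+\dots+y_j$ on $a$.

**The search.** Let $\Theta_a(z)=\Phi_a(x|_a+z)-\Phi_a(x|_a)-\Phi_a'(x|_a)z$, and define the model

$$\widetilde\Phi(\beta)=\Phi(x)+\sum_b\beta_b\,\Phi'(x)\psi_b+N^{-1}\sum_a\Theta_a(z_a).$$

The linear part is exact. The rounded records enter only through the second-order remainders. Let $\hat\beta$ minimize

$$\widetilde\Phi(\beta)+\Lambda R^{-1}\|\beta\|_*^2\tag{8}$$

over all shifts and all admissible $\beta$. The search returns $\mathcal S_R(\Phi,x,\varepsilon)=x+d(\hat\beta)$.

The multilevel MBAL method keeps $k$ and $R$ fixed. Its $s$-th iteration is as follows.

*Given $x^s\in X$, $w^s\in\mathcal W$ and $\varepsilon_s=2^{-s}\varepsilon_0$, compute*

$$x^{s+1}=\mathcal S_R\big(F(\cdot,w^s,k),\,x^s,\,2\varepsilon_s\big),\tag{9}$$

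$$w_i^{s+1}=\pi_i\big(kc_i(x^{s+1}),w_i^s\big),\qquad i=1,\dots,p+q.\tag{10}$$

## 5. Convergence results

The first theorem uses none of A1–A3.

**Theorem 5.1.** *There is a constant $C$ such that the following holds for every odd $R\ge C$, every cell sum $\Phi$ with constant $\Lambda$, every $x\in X$ and every $\varepsilon>0$. The point $x^+=\mathcal S_R(\Phi,x,\varepsilon)$ satisfies*

$$\Phi(x^+)\le\min_{\|x'-x\|\le\varepsilon}\Phi(x')+\frac{C\Lambda}R\,\varepsilon^2,\tag{11}$$

*and it can be computed deterministically with at most*

$$N\,\big(R(\ell+1)\big)^{CR^D}\tag{12}$$

*operations. The point $x^+$ need not lie in the ball.*

**Theorem 5.2.** *Assume* A1 *and* A2, *and also* A3 *if rule* (3) *is used. There is a constant $C$ with the following property. Let $k\ge C\mu^{-2}$, and let $R\ge Ck^2$ be odd. Take any $x^0\in X$, $w^0\in\mathcal W$ and $\varepsilon_0\ge\max\{\|x^0-x^*\|,\|w^0-w^*\|\}$ with $\varepsilon_0>0$. Then the method* (9)–(10) *satisfies*

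$$\|x^s-x^*\|\le2^{-s}\varepsilon_0,\qquad\|w^s-w^*\|\le C\,2^{-s}\varepsilon_0\qquad(s\ge0),$$

*and the cost of each iteration is bounded by* (12).

One may take $k=O(\mu^{-2})$ and $R=O(\mu^{-4})$, independently of the mesh. For fixed constants in the assumptions, accuracy $\varepsilon$ therefore costs $N(\log N)^{O(1)}\log(\varepsilon_0/\varepsilon)$ operations. On each mesh the safeguards are eventually inactive, because $x^s\to x^*$, $w^s\to w^*$ and $|w_i^*|<M$. From then on, (10) with rule (3) is exactly the update of [13].

It is essential here that $k$ stays fixed. The bound (12) is exponential in a power of $k$, so it would give no polynomial dependence on the accuracy for a classical barrier-penalty method.

Without constraints, it is enough to assume growth for the continuous problem. The discrete problem may then have many global minimizers.

**Corollary 5.3.** *Let $f_0(x)=\int_\Omega W(\omega,x,\nabla x)\,d\omega$, where $W$ is measurable in $\omega$ and has an $L$-Lipschitz gradient in its other arguments. Suppose that $W(\cdot,0,0)\in L^1$ and that this gradient at $(\cdot,0,0)$ is in $L^2$. Let $x^*\in H^1$ vanish on $\Gamma$, and assume*

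$$f_0(x)\ge f_0(x^*)+\mu\|x-x^*\|^2$$

*for all $x\in H^1$ that vanish on $\Gamma$.*

*Choose $x^0\in X$, $\varepsilon_0>0$ with $f_0(x^0)-f_0(x^*)\le\mu\varepsilon_0^2$, and an odd $R\ge CL/\mu$. Let $x^{s+1}$ be whichever of $x^s$ and $\mathcal S_R(f_0,x^s,2\varepsilon_s)$ has the smaller value of $f_0$. Then*

$$\|x^s-x^*\|\le\max\Big\{2^{-s}\varepsilon_0,\ \sqrt{L/\mu}\,\min_{x\in X}\|x-x^*\|\Big\}.$$

The dependence on $R$ in Theorem 5.1 cannot be expected to be polynomial.

**Proposition 5.4.** *Let $D=m=2$, $\kappa=1$ and $\Gamma=\emptyset$. Unless* P = NP, *no Turing machine finds a point satisfying* (11) *in time polynomial in $N$ and $R$. This holds even if the cell functions are drawn from a fixed finite list of piecewise polynomials in the edge derivatives.*

**Proof:** For a suitable fixed set of square tiles with integer edge colors, it is NP-complete to decide whether a square array can be tiled with matching edges when each position has a list of allowed tiles (bounded tiling, see [10]). Embed the array in the mesh, and put $\Phi_a=0$ on unused cells.

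Label each horizontal edge by the derivative of the first component of $x$ along it. Label each vertical edge by that of the second component. Every assignment of colors is realized by some $x$ with $\|x\|\le\varepsilon=C2^\ell$.

Let $\Phi_a\ge0$ be a $C^{1,1}$ piecewise polynomial in the four labels of $a$. Choose it to vanish at the allowed tiles and to equal $1$ at distance at least $1/3$ from all of them. Then $\Lambda\le C$. If a tiling exists, (11) with center $0$ and a suitable $R=O(N^2)$ gives $\Phi(x^+)<1/N$. Hence every $\Phi_a$ is less than $1$, and rounding the labels produces a tiling. □

## 6. Proofs of Theorems 3.1, 5.1 and 5.2

The proof of Theorem 5.1 has three parts. We show that the model is accurate, that every point of the ball is the mean of nearby admissible points, and that (8) can be minimized along the tree of boxes. Lemma A.1 is used in the first two parts. It states that $\|d(\beta)\|\le C\|\beta\|_*$, and that every $d\in X$ has a representation with $\|\beta\|_*\le C\|d\|$.

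**Proof of Theorem 5.1:**

*Accuracy of the model.* Polynomials of bounded degree have equivalent maximum and mean-square norms on a cube. Hence

$$|z|_{a'}\le C|z|_a\qquad\text{for all cells }a'\subset a\text{ and all }z\in\mathcal P,\tag{13}$$

whatever the difference between their levels.

Let $\beta$ be admissible and $d=d(\beta)$. Take a cell $a$ of level $\ell$, with ancestors $\Omega=a_0\supset\dots\supset a_\ell=a$. Let $e_j\in\mathcal P$ be the rounding error made in (7) at $a_j$, and put

$$S_a=\sum_j|y_j|_{a_j},\qquad E_a=\sum_j|e_j|_{a_j}.$$

As polynomials, $z_{a_j}=\sum_{i\le j}(y_i|_{a_i}+e_i)$. Applying (13) once to each term shows that the polynomial rounded at $a_j$ has norm at most $C(S_a+E_a)$. Consequently

$$E_a\le C\theta(\ell+1)(S_a+E_a+\varepsilon).$$

For $R\ge C$ the factor in front is at most $1/2$, so

$$|z_a-d|_a\le CE_a\le C\theta(\ell+1)(S_a+\varepsilon).\tag{14}$$

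By the Cauchy–Schwarz inequality and Lemma A.1, applied to each level separately,

$$N^{-1}\sum_aS_a^2\le(\ell+1)\sum_j\|y_j\|^2\le C(\ell+1)\|\beta\|_*^2.$$

The choice of $\theta$ now gives

$$N^{-1}\sum_a|z_a-d|_a^2\le CR^{-4}(\|\beta\|_*^2+\varepsilon^2).$$

The gradient of $\Theta_a$ at $z$ has norm at most $\Lambda|z|_a$. Therefore

$$|\Theta_a(z_a)-\Theta_a(d|_a)|\le\Lambda\,(|d|_a+|z_a-d|_a)\,|z_a-d|_a.$$

Sum over the cells and use $\|d\|\le C\|\beta\|_*$. For $R\ge C$ we obtain

$$|\widetilde\Phi(\beta)-\Phi(x+d(\beta))|\le\Lambda R^{-1}(\|\beta\|_*^2+\varepsilon^2).\tag{15}$$

Apply (15) to $\hat\beta$, use its minimality in (8), and then apply (15) to $\beta$. For every shift and every admissible $\beta$ this yields

$$\Phi(x^+)\le\Phi(x+d(\beta))+2\Lambda R^{-1}(\|\beta\|_*^2+\varepsilon^2).\tag{16}$$

*A random competitor.* Let $\|x'-x\|\le\varepsilon$. By Lemma A.1, $x'-x=d(\beta^\circ)$ with $\|\beta^\circ\|_*\le C\varepsilon$. In particular, $|\beta_b^\circ|\le C\sqrt N\varepsilon$.

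Choose the shift uniformly at random. A node $\omega$ lies on a wall of level $j$ in direction $\iota$ exactly when

$$2^j\omega_\iota-2^j\zeta_\iota\in R\,\mathbf Z.$$

Since $R$ is odd, at most one value of $\zeta_\iota$ has this property. So every index $b$, on every level, is free with probability $p_b\ge1-D/R\ge1/2$.

Put $\beta_b=0$ if $b$ is not free. Otherwise round $\beta_b^\circ/p_b$ at random to one of its two neighbors in $\mathcal G$, preserving its mean. For $R\ge C$ the vector $\beta$ is admissible. Moreover,

$$\mathbf E\beta_b=\beta_b^\circ,\qquad\mathbf E(\beta_b-\beta_b^\circ)^2\le\frac{2D}R(\beta_b^\circ)^2+\theta^2(\varepsilon+2|\beta_b^\circ|)^2.$$

Since $\sum_b2^{-Dj(b)}\le C(\ell+1)$, it follows that

$$\mathbf E\|\beta-\beta^\circ\|_*^2\le C\varepsilon^2/R,\qquad\mathbf E\|\beta\|_*^2\le C\varepsilon^2.$$

Expand $\Phi$ at $x'$. The linear term has mean zero, so Lemma A.1 gives

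$$\mathbf E\,\Phi(x+d(\beta))\le\Phi(x')+\frac\Lambda2\,\mathbf E\|d(\beta-\beta^\circ)\|^2\le\Phi(x')+\frac{C\Lambda}R\varepsilon^2.$$

No independence between the coefficients is needed. Taking expectations in (16) proves (11).

*Dynamic programming.* For admissible $\beta$ we have $S_a\le C(\ell+1)R\sqrt N\varepsilon$. By the first part, for $R\ge C$ all coordinates of all records (7) lie in

$$\mathcal G'=\{t\in\mathcal G:|t|\le R^2(\ell+1)\sqrt N\varepsilon\}.$$

This set also contains every admissible coefficient, and it has $Q\le CR^3(\ell+1)^3$ elements.

Fix a shift and a box $T$ of level $j$. The *input* of $T$ is the list of records $z_{a'}$ for the parents of its level-$j$ cells. The *decision* at $T$ is the list of free level-$j$ coefficients whose basis functions are supported in $T$. Each list consists of at most $CR^D$ elements of $\mathcal G'$.

All other level-$j$ terms vanish on $T$. By (7), the input and the decision therefore determine the records of all level-$j$ cells in $T$. These records include the inputs of all children of $T$.

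Apart from the constant $\Phi(x)$, the objective (8) is a sum of box costs. Charge the term $\beta_b\Phi'(x)\psi_b+\Lambda R^{-1}2^{-Dj(b)}\beta_b^2$ to the box where $\beta_b$ is decided. Charge $N^{-1}\Theta_a(z_a)$ to the box of level $\ell$ that contains $a$. The least total cost $U_T$ in the subtree of $T$ then satisfies

$$U_T(\text{input})=\min_{\text{decision}}\Big\{\text{cost of }T+\sum_{T'\text{ child of }T}U_{T'}(\text{input of }T')\Big\}.$$

Transitions that produce a coordinate outside $\mathcal G'$ are discarded, since no admissible $\beta$ uses them. Tabulating from the leaves to the root and tracing back gives a minimizer of (8) for this shift.

There are $R^D$ shifts and at most $2N$ boxes for each. Each box requires $Q^{CR^D}$ operations. Computing all the numbers $\Phi'(x)\psi_b$ and assembling $d(\hat\beta)$ takes $O(N(\ell+1))$ more. This proves (12). □

**Proof of Theorem 3.1:** Write $\xi=x-x^*$ and $e=w-w^*$. We first prove growth of $F(\cdot,w^*,k)$.

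Let $r\in\mathbf R^I$, extended by zero outside $I$. By A1 choose $d$ with $Jd=-r$ and $\|d\|\le\|r\|/\sigma$. Put $Z=\|d\|(\|\xi\|+\|d\|)$. We have $f_0'(x^*)d=\langle w^*,Jd\rangle$. Cellwise Taylor expansion and the Cauchy–Schwarz inequality therefore give

$$f_0(x+d)\le f_0(x)-\langle w^*,r\rangle+CZ,\qquad\|c_I(x+d)-c_I(x)+r\|_1\le CZ.$$

For $i\notin I$, a violation at $x+d$ implies $|c_i(x+d)-c_i(x^*)|\ge\alpha$. Hence

$$\nu_i(c_i(x+d))\le\nu_i(c_i(x))+\alpha^{-1}|c_i(x+d)-c_i(x)|\,|c_i(x+d)-c_i(x^*)|.$$

The last terms have weighted sum at most $CZ$. Apply A2 at $x+d$ and use Young's inequality. With $K=C/\mu\ge1$ we obtain, for all $x$ and $r$,

$$f^*+\tfrac34\mu\|\xi\|^2\le f_0(x)-\langle w^*,r\rangle+K\|r\|^2+\rho\|\nu(c(x)-r)\|_1.\tag{17}$$

Choose each $r_i$ by Lemma A.2(b), with $t=c_i(x)$. Since $\|c(x)-c(x^*)\|\le C\|\xi\|$, the right side of (17) is then at most $F(x,w^*,k)+Ck^{-1/2}\|\xi\|^2$. For $k\ge C\mu^{-2}$ it follows that

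$$G:=F(x,w^*,k)-f^*\ge\tfrac12\mu\|\xi\|^2.\tag{18}$$

Now let $w\in\mathcal W$ be arbitrary. The functions $H_i\ge0$ of Lemma A.2 satisfy

$$N^{-1}\sum_iH_i(c_i(x))=F(x,w^*,k)-\mathcal L(x,w^*)\le G+C\|\xi\|^2\le CG/\mu.$$

Here we used $\nabla_x\mathcal L(x^*,w^*)=0$ and (18). Summing Lemma A.2(a) gives

$$F(x,w,k)-F(x^*,w,k)\ge G-C\|e\|\sqrt{\frac G{\mu k}}-\frac Ck\|e\|^2\ge\frac G2-\frac C{\mu k}\|e\|^2.$$

Together with (18), this proves (5).

To prove (6), first take $i\notin I$, so that $w_i^*=0$. If $c_i(x)\ge\alpha/2$, then $\hat w_i\le C|e_i|/k$. Indeed, this is clear for (3), and for (4) we have $\hat w_i=0$ once $k\alpha\ge2M$. If $c_i(x)<\alpha/2$, then $\hat w_i\le M\le C|c_i(x)-c_i(x^*)|$. Thus

$$\|\hat w_{I^c}\|\le C(\|\xi\|+\|e\|/k).$$

Since $\hat w\in\mathcal W$, the gradient of $\mathcal L(\cdot,\hat w)$ is $C$-Lipschitz. By P2,

$$\|c'(x^*)^*(\hat w-w^*)\|=\|\nabla_x\mathcal L(x^*,\hat w)\|\le\|\nabla_xF(x,w,k)\|+C\|\xi\|.$$

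By A1, the left side is at least $\sigma\|\hat w_I-w_I^*\|-C\|\hat w_{I^c}\|$. This proves (6). □

**Proof of Theorem 5.2:** We show by induction that

$$\|x^s-x^*\|\le\varepsilon_s,\qquad\|w^s-w^*\|\le4C_1\varepsilon_s.$$

Both bounds hold for $s=0$. Assume them for $s$, and write $F_s=F(\cdot,w^s,k)$. For $k\ge C\mu^{-2}$, inequality (5) gives

$$F_s(x)-F_s(x^*)\ge\frac\mu4\|x-x^*\|^2-\frac\mu{32}\varepsilon_s^2\qquad(x\in X).\tag{19}$$

So $F_s$ has a global minimizer. This minimizer is within $\varepsilon_s$ of $x^*$, and hence within $2\varepsilon_s$ of $x^s$. By P3 and Theorem 5.1, for $R\ge Ck^2$,

$$F_s(x^{s+1})\le\min_XF_s+\frac{\varepsilon_s^2}{2\Lambda_k}.\tag{20}$$

We may assume $\Lambda_k\ge16/\mu$. Then (19) and (20) give $\|x^{s+1}-x^*\|\le\varepsilon_s/2$.

A gradient step of size $1/\Lambda_k$ lowers $F_s$ by at least $\|\nabla F_s\|^2/(2\Lambda_k)$. Hence (20) also implies $\|\nabla F_s(x^{s+1})\|\le\varepsilon_s$. For $k\ge8C_1$, inequality (6) now yields

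$$\|w^{s+1}-w^*\|\le C_1\left(1+\tfrac12+\tfrac12\right)\varepsilon_s=4C_1\varepsilon_{s+1}.$$

This completes the induction. The work bound follows from Theorem 5.1, since (10) takes $O(N)$ operations. □

**Proof of Corollary 5.3:** Let $\bar x\in X$ be nearest to $x^*$, and put $\eta=\|\bar x-x^*\|$. The gradient of $f_0$ is $L$-Lipschitz and vanishes at $x^*$. Therefore $f_0(\bar x)-f^*\le L\eta^2/2$ and $\mu\le L/2$. We claim that

$$f_0(x^s)-f^*\le\max\{\mu\varepsilon_s^2,\,L\eta^2\}.$$

This holds for $s=0$. Assume it for $s$. If $\mu\varepsilon_s^2\le L\eta^2$, it holds for $s+1$ because $f_0$ does not increase.

Otherwise $\|x^s-x^*\|\le\varepsilon_s$ and $\eta\le\varepsilon_s$, so $\bar x$ lies in the search ball. For $R\ge CL/\mu$, Theorem 5.1 gives

$$f_0(x^{s+1})-f^*\le\tfrac12L\eta^2+\tfrac12\mu\varepsilon_{s+1}^2.$$

This proves the claim, and the growth assumption turns it into the stated estimate. □

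## 7. Dual problems

The dual function and the dual problem associated with $F$ are

$$\phi_k(w)=\inf_{x\in X}F(x,w,k),\qquad\max_{w\in\mathcal W}\phi_k(w).$$

Under the hypotheses of Theorem 3.1, P1 and (18) show that $(x^*,w^*)$ is a saddle point of $F$ on $X\times\mathcal W$. Hence $\max\phi_k=\phi_k(w^*)=f^*$. This is a counterpart of the duality theorem of [13], with a threshold for $k$ that does not depend on the mesh.

Assumption A2 is hard to check in advance. We therefore give a lower bound whose validity does not depend on it.

Fix $\bar x\in X$, $w\in\mathcal W$, $\lambda\in(0,1]$ and $0<\varepsilon\le B$. The function

$$\Phi(x)=F(x,w,k)-\lambda\|x-\bar x\|^2$$

is a cell sum with constant $\Lambda_k+2$. Choose an odd $R=O(k/\lambda)$ for which the error in (11) is at most $\lambda/4$ times the squared radius. For $n=0,\dots,\lceil\log_2(B/\varepsilon)\rceil$ compute

$$m_n=\Phi\big(\mathcal S_R(\Phi,\bar x,2^n\varepsilon)\big),\qquad\text{and put}\qquad\underline f=\min_nm_n-\lambda\varepsilon^2/4.$$

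**Theorem 7.1.**

(i) *Whether or not* A1–A3 *hold, $f_0(x)\ge\underline f$ for every feasible $x$ with $\|x-\bar x\|\le B$.*

(ii) *Under the hypotheses of Theorem* 5.2, *take $(\bar x,w,\varepsilon)=(x^s,w^s,\varepsilon_s)$, $\lambda=\mu/8$ and any $B\ge\varepsilon_s$. Then*

$$0\le f^*-\underline f\le C\|c(x^*)\|\,\varepsilon_s+\varepsilon_s^2.$$

**Proof:** (i) Let $n$ be the least index with $\|x-\bar x\|\le2^n\varepsilon$. By P1 and (11),

$$f_0(x)\ge F(x,w,k)\ge m_n-\lambda4^{n-1}\varepsilon^2+\lambda\|x-\bar x\|^2.$$

The right side is at least $m_n$ if $n\ge1$, and at least $m_0-\lambda\varepsilon^2/4$ if $n=0$.

(ii) The first inequality is (i) at $x^*$. For the second, note that

$$\lambda\|x-x^s\|^2\le\tfrac\mu4\left(\|x-x^*\|^2+\varepsilon_s^2\right).$$

With (19), this gives $\underline f\ge F(x^*,w^s,k)-\varepsilon_s^2$. Only the inequalities with $c_i(x^*)>0$ contribute to $F(x^*,w^s,k)-f^*$. For these, $w_i^*=0$ and $P_i(c_i(x^*),w_i^s)\ge-w_i^sc_i(x^*)$. Hence

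$$F(x^*,w^s,k)\ge f^*-\|c(x^*)\|\,\|w^s-w^*\|,$$

and Theorem 5.2 finishes the proof. □

## Appendix

The first lemma is the classical multilevel norm equivalence [9, 17]. We include a proof for our spaces and boundary conditions.

**Lemma A.1.** *For every $\beta$, $\|d(\beta)\|\le C\|\beta\|_*$. Every $d\in X$ equals $d(\beta)$ for some $\beta$ with $\|\beta\|_*\le C\|d\|$.*

**Proof:** By scaling, $\|\beta\|_*^2$ is equivalent to $\sum_j4^j\|y_j\|_0^2$. For $i\le j$, integrate by parts on each cell of level $i$. The inverse and trace inequalities for polynomials give

$$|(y_i,y_j)_{H^1}|\le C(4^i+2^{3i/2}2^{j/2})\|y_i\|_0\|y_j\|_0\le C2^{-(j-i)/2}\,(2^i\|y_i\|_0)(2^j\|y_j\|_0).$$

Summing over $i$ and $j$ proves the first claim.

For the second, let $\Pi_j$ be the $L^2$-projection onto $V_j$, let $\Pi_{-1}=0$, and take $y_j=(\Pi_j-\Pi_{j-1})d$. Expand $d$ in the product trigonometric eigenfunctions of $1-\Delta$, with Dirichlet conditions on $\Gamma$ and Neumann conditions on the other faces. Let $d_n$ be the part with eigenvalues in $[4^n,4^{n+1})$. Then $\sum_{n\ge0}4^n\|d_n\|_0^2\le\|d\|^2$.

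The projection $\Pi_j$ is a tensor product of one-dimensional projections. Comparing each factor with piecewise linear interpolation gives

$$\|d_n-\Pi_jd_n\|_0\le C4^{-j}\sum_\iota\|\partial_\iota^2d_n\|_0\le C4^{n-j}\|d_n\|_0.$$

Also, $\Pi_j-\Pi_{j-1}$ has norm at most one in $L^2$. Therefore

$$2^j\|y_j\|_0\le C\sum_n2^{-|j-n|}\,2^n\|d_n\|_0.$$

Young's convolution inequality completes the proof. □

For the second lemma, fix a constraint $i$ and drop its index. Put $t^*=c_i(x^*)$, and let $w$ be any value of its multiplier allowed by $\mathcal W$. Set $e=w-w^*$ and

$$H(t)=P(t,w^*)+w^*t.$$

The function $H$ is convex. Complementarity gives $H(t^*)=H'(t^*)=0$, so $H\ge0$.

**Lemma A.2.** *Assume* A3 *if rule* (3) *is used. The following hold for all real $t$.*

(a) *For $k\ge1$,*

$$|P(t,w)-P(t^*,w)-P(t,w^*)|\le\frac{C|e|}{\sqrt k}\big(H(t)+(t-t^*)^2\big)^{1/2}+\frac{Ce^2}k.$$

(b) *For $K\ge1$ and $k\ge CK^2$ there is an $r$, equal to $0$ if $i\notin I$, such that*

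$$-w^*r+Kr^2+\rho\,\nu(t-r)\le P(t,w^*)+Ck^{-1/2}(t-t^*)^2.$$

**Proof:** (a) For rules (2) and (4) we have $\pi(\tau,w)=\pi(\tau-e,w^*)$. The expression to be bounded is therefore

$$H(t-e/k)-H(t)-H(t^*-e/k).$$

Here $H'$ is $k$-Lipschitz and $H\ge0$, so $|H'|\le\sqrt{2kH}$. Taylor's formula gives the claim.

For rule (3),

$$|\pi(\tau,w)-\pi(\tau,w^*)|\le\frac{C|e|}{1+|\tau|},\tag{21}$$

because the difference vanishes for $\tau\le-M-1/2$. The expression in (a) is bounded by the integral of (21), with $\tau=ks$, over $s$ between $t^*$ and $t$.

Suppose $i\in I$. Then $t^*=0$ and $\alpha\le w^*\le M-1$. Rule (3) gives

$$\pi(\tau,w^*)\ge\min\{M,\,w^*+\alpha|\tau|\}\quad(\tau\le0),\qquad w^*-\pi(\tau,w^*)\ge\tfrac\alpha2\min\{\tau,1\}\quad(\tau\ge0).\tag{22}$$

Integrating, $CkH(t)\ge\min\{(kt)^2,k|t|\}\ge\ln^2(1+k|t|)$. The integral of (21) is at most $C|e|k^{-1}\ln(1+k|t|)$, and the claim follows.

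Suppose $i\notin I$, so that $t^*\ge\alpha$. If $t\ge t^*/2$, the integral is at most $C|e||t-t^*|/k$. Otherwise $|t-t^*|\ge\alpha/2$, and the integral is at most

$$C|e|k^{-1}\ln(1+k|t-t^*|)\le C|e||t-t^*|/\sqrt k.$$

(b) First let $i\notin I$, so that $w^*=0$, and take $r=0$. For $t\ge0$, both $\nu(t)$ and $P(t,0)$ vanish. For $t<0$ we have $P(t,0)\ge M|t|-M(M+1)/k$ and $(t-t^*)^2\ge\alpha^2$. This gives the claim.

Next let $i\in I$, with rule (2) or (4). Put $\hat\pi=\pi(kt,w^*)$ and $r=(w^*-\hat\pi)/k$. Integration gives $P(t,w^*)=-\hat\pi t-kr^2/2$. Checking the interior and the endpoints of the projection interval shows that $-\hat\pi(t-r)=M\nu(t-r)$. Hence

$$P(t,w^*)=-w^*r+\tfrac k2r^2+M\nu(t-r),$$

which suffices when $k\ge2K$.

Finally let $i\in I$, with rule (3). For $t\le0$, (22) shows that $P(t,w^*)$ is at least the term given by rule (4) with parameter $\alpha k$. The previous case then applies.

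For $t\ge0$ we have $P(t,w^*)=-k^{-1}w^*\ln(1+kt)$. Take $r=\min\{t,\,w^*/(4K)\}$, so that $\nu(t-r)=0$. If $r=t$, the inequality $\tau-\ln(1+\tau)\ge\frac14\min\{\tau^2,\tau\}$ and $\alpha k\ge4K$ give

$$P(t,w^*)+w^*t\ge\tfrac14w^*\min\{kt^2,t\}\ge Kt^2.$$

If $r<t$, the left side of (b) equals $-3(w^*)^2/(16K)$, while

$$P(t,w^*)\ge-w^*\sqrt{t/k}\ge-w^*(1+t^2)/\sqrt k.$$

This suffices when $\sqrt k\ge16K/(3\alpha)$. □
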